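# Trimming the controls and re-estimating the propensity score: a sharp threshold for collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

When some propensity scores (PSs) are close to 1, the average treatment effect on the treated (ATT) can be approached by deleting the controls whose fitted PS exceeds $1-\alpha$, keeping every treated participant, and refitting the PS model. We ask whether the refitted scores respect the threshold, and what happens if the two steps are repeated until they do. Under a linearity condition, one refit always pushes new controls over the threshold, although it also moves the trimmed estimand toward the ATT. Repetition can delete almost the entire control group. We find the exact critical level: the root $\alpha^*$ of $u(1-u)^{(1-u)/u}=\alpha$, which is about $2.718\,\alpha$ for small $\alpha$. If all probabilities of being a control are bounded below by a constant above $\alpha^*$, a correct logistic model with $d$ coefficients loses only $O(d\log N)$ controls, whatever the covariates. Below $\alpha^*$, one heavy-tailed covariate can cause collapse even in a randomized trial. For log-concave covariates we prove an all-or-nothing law. It implies that, in a randomized trial, a threshold set at the 99th percentile of the fitted scores leaves only $O_P(\sqrt N)$ controls. For truncation, in contrast, the critical level is $\alpha$ itself.

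## 1 Introduction

Propensity score (PS) weighting estimates the average treatment effect on the treated (ATT) by giving each control a weight equal to its odds of treatment. These weights become unstable as the PS approaches 1. A standard response is to trim, that is, to discard participants with extreme fitted scores [1, 2]. Since trimming changes the sample, the PS model is often fitted again afterwards [3, 4].

Liu et al. [5] adapted this practice to the ATT within their class of weighted average treatment effects on the treated (WATT); see also [6]. They trim the controls only and study the estimator with and without one re-estimation. In their simulations, re-estimation increased the bias even when the PS model was correct.

Trimming one group differs from trimming both. If everyone in a region of the covariate space is removed, the PS elsewhere is unchanged and the model stays correct. If only the controls are removed, the region appears to contain treated participants alone. The refitted scores then rise near its boundary, and further controls cross the threshold. An analyst who wants the final weights to obey the stated bound must trim again. This raises our question: **how many controls are left when trimming and re-estimation finally agree?**

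We know of no earlier theory for this procedure, or for its first step. The closest work concerns iterated outlier deletion. Johansen and Nielsen [7] and Jiao [8] show that iterated Huber-skip estimators in linear models contract to a fixed point with a regular asymptotic expansion. Shen and Sanghavi [9] and Awasthi et al. [10] study iterative trimmed loss minimization, where the deleted fraction is fixed in advance. In our problem the data are uncontaminated, the deleted fraction is determined by the iteration, and it can approach one.

We borrow two tools. The first is the descent argument behind the concentration steps of Rousseeuw and Van Driessen [11]. The second is the likelihood-ratio bound of Chardon, Pathak and Zhivotovskiy [12], which we use in a slightly more general form.

Section 2 defines the procedure. Section 3 describes one re-estimation, determines the critical level for repeated re-estimation, proves the all-or-nothing law, and treats truncation. Section 4 returns to the findings of Liu et al., and Section 5 concludes. All proofs are in the Appendix.

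## 2 Definitions and Notations

### 2.1 The ATT and its weighted versions

We observe independent triples $(X_i,Z_i,Y_i)$, $i=1,\dots,N$, with covariates $X_i\in\mathbb R^{d-1}$, treatment indicator $Z_i$, and outcome $Y_i=Y_i(Z_i)$. There are $N_1$ treated participants and $N_0$ controls, and $d\le N$. The PS is $e(X)=P(Z=1\mid X)$, and the ATT weight is $w_0=e/(1-e)$. For a tilting function $h$, the WATT of [5] is

$$
\tau^h_{watt}=\mathbb E(Y\mid Z=1)-\frac{\mathbb E\{(1-Z)w_0(X)h(X)Y\}}{\mathbb E\{(1-Z)w_0(X)h(X)\}}.
$$

We assume $\mathbb E\{Y(0)\mid X,Z\}=\mathbb E\{Y(0)\mid X\}$, so that $h=1$ gives $\tau_{att}$. For $\alpha\in(0,1)$, the choice $h=\mathbf 1\{e\le1-\alpha\}$ gives the trimmed estimand $\tau_{trim}$.

Let $\sigma(t)=1/\{1+\exp(-t)\}$, $\tilde X=(1,X')'$, and $c=\log\{(1-\alpha)/\alpha\}$, so that $\sigma(c)=1-\alpha$. The working model has fitted values $p_i(\beta)=\sigma(\tilde X_i'\beta)$. It is *correct* if $e(X)=\sigma(\tilde X'\beta^*)$ for some $\beta^*$.

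### 2.2 Trimming with re-estimation

For a set $S$ of controls, define the loss

$$
L(\beta;S)=-\sum_{i:Z_i=1}\log p_i(\beta)-\sum_{i\in S}\log\{1-p_i(\beta)\}.
$$

Start from the set $S_0$ of all controls, and for $k=0,1,\dots$ put

$$
\widehat\beta_k\in\arg\min_\beta L(\beta;S_k),\qquad S_{k+1}=\{i\in S_k:\ p_i(\widehat\beta_k)\le1-\alpha\}.\tag{1}
$$

Stop when $S_{k+1}=S_k$, or when the minimum is not attained. Write $S$ for the final set and $D=N_0-|S|$ for the number of deleted controls. The two trimming estimators of [5] use the controls in $S_1$, weighted with $\widehat\beta_0$ and $\widehat\beta_1$ respectively.

Let $H(u)=-u\log u-(1-u)\log(1-u)$. The ratio $H(u)/u$ has derivative $u^{-2}\log(1-u)$ and decreases from $\infty$ to 0 on $(0,1)$. We can therefore define the *critical level* $\alpha^*$ by

$$
H(\alpha^*)=\alpha^*\log(1/\alpha),\qquad\text{equivalently}\qquad \alpha=\alpha^*(1-\alpha^*)^{(1-\alpha^*)/\alpha^*}.\tag{2}
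$$

It satisfies $\alpha<\alpha^*<\exp(1)\,\alpha$, and $\alpha^*/\alpha\to\exp(1)$ as $\alpha\to0$.

| $\alpha$ | 0.01 | 0.05 | 0.10 | 0.15 | 0.25 |
|---|---|---|---|---|---|
| $\alpha^*$ | 0.027 | 0.127 | 0.239 | 0.337 | 0.500 |

## 3 Re-estimation after Trimming the Controls

### 3.1 One re-estimation

We begin with the population version of (1), in which sums are replaced by expectations. Under a correct model the first fit is $\eta=\tilde X'\beta^*$, and the controls with $\eta>c$ are trimmed.

We assume that $\mathbb E(X\mid\eta)$ is affine in $\eta$. This is the linearity condition of Li and Duan [13]. It holds for a single covariate and for elliptical covariates. Let $\tau_{refit}$ be the estimand obtained by weighting the retained controls with their refitted odds.

**Theorem 1.** *Suppose that the model is correct, $\mathbb E\|X\|<\infty$, $X$ is not concentrated on a hyperplane, $\mathbb E(X\mid\eta)$ is affine, and $\eta$ has a density that is positive near $c$.*

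*(a) The refitted linear predictor is $a+b\eta$, with $b>1$ and $a+bc>c$. Hence a positive fraction of the retained controls have refitted PS above $1-\alpha$, and $\tau_{refit}$ is the WATT with $h=w_0^{\,b-1}\mathbf 1\{e\le1-\alpha\}$.*

*(b) There is $\lambda\in(0,1)$, depending only on $\alpha$ and the law of $\eta$, such that whenever $\mathbb E\{Y(0)\mid\eta\}$ is affine in $\eta$,*

$$
\tau_{refit}-\tau_{att}=\lambda\,(\tau_{trim}-\tau_{att}).
$$

*Proof.* See Appendix A.1.

Thus, for linear outcomes, one refit removes part of the gap between the trimmed estimand and the ATT, and never overshoots. The proportion removed is the same for all such outcomes, as in Rubin's equal percent bias reduction [14]. The price is that the threshold no longer holds.

### 3.2 The critical level for repeated re-estimation

For $u,\delta\in(0,1)$, write

$$
n_u=\#\{i: e(X_i)>1-u\},\qquad \Lambda=d\{1+\log(N/d)\}+\log(1/\delta).
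$$

**Theorem 2.** *Suppose that the model is correct, and condition on arbitrary values of $X_1,\dots,X_N$.*

*(a) With probability at least $1-\delta$,*

$$
D\le\frac{\alpha^*}{1-\alpha^*}\,N_1+\frac{\Lambda}{\log(\alpha^*/\alpha)}.
$$

*(b) For every $u>\alpha^*$ there is a constant $C=C(\alpha,u)$ such that, with probability at least $1-\delta$,*

$$
D\le C\,(n_u+\Lambda).
$$

*Proof.* See Appendix A.2.

A single trimming at the true PS deletes, in expectation, at most $\alpha/(1-\alpha)$ controls per treated participant. Part (a) is the same bound with $\alpha^*$ in place of $\alpha$. By part (b), only $O(d\log N)$ controls are lost if all true scores are at most $1-u$, for a fixed $u>\alpha^*$.

The next theorem shows that $\alpha^*$ cannot be lowered in either part. We say that the procedure *$\epsilon$-collapses* if $D\ge(1-\epsilon)N_0$ and every surviving control lies below the $\epsilon$-quantile of the single covariate $X$.

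**Theorem 3.** *Let $\alpha<u<\alpha^*$ and $\epsilon\in(0,1)$. For every sufficiently small $\gamma>0$, the following holds. Let $X$ be a single covariate with $P(X>x)=x^{-\gamma}$ for $x\ge1$, and let*

$$
e(X)=\sigma(\eta_0+b^*X),\qquad \sigma(\eta_0)=1-u.
$$

*(a) If $b^*=0$, so that treatment is randomized, then $\liminf_{N\to\infty} P(\epsilon\text{-collapse})>0$.*

*(b) If $b^*>0$ is sufficiently small, then with probability tending to 1 the first trimming deletes at most $\epsilon N_0$ controls and the procedure $\epsilon$-collapses.*

*Proof.* See Appendix A.3.

We add three remarks.

1. In a trial with $m:1$ allocation to treatment, the transition occurs at $\alpha=m^m/(m+1)^{m+1}$. Collapse is thus possible at $\alpha=0.10$ with $4:1$ allocation, and at $\alpha=0.15$ with $2:1$ allocation. In both cases no true PS reaches the threshold.

2. Equation (2) compares two costs in a stratum with control share $u$. Fitting the stratum correctly costs $H(u)$ per participant. Deleting its controls, at a price of $\log(1/\alpha)$ each, and then fitting a PS of 1 costs $u\log(1/\alpha)$. A covariate spread over many scales lets the procedure trade the first cost for the second, one scale at a time.

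3. Collapse can produce nearly the largest possible error. Let $Y(0)=Y(1)$ indicate that $X$ exceeds its $\epsilon$-quantile, so that $\tau_{att}=0$. After an $\epsilon$-collapse, either no control remains or the weighting estimator is at least $1-\epsilon-o_P(1)$.

### 3.3 An all-or-nothing law

Heavy tails are used above to reach the extreme level $\alpha^*$, but collapse also occurs with Gaussian covariates. What matters there is the average distance by which the true PS falls short of the threshold,

$$
\Delta_\alpha=\mathbb E\big[\{1-\alpha-e(X)\}_+\big].
$$

**Theorem 4.** *Let the observations be i.i.d., and let $X$ have a log-concave density. The model need not be correct. There is a universal constant $C$ such that, with probability at least $1-\delta$, simultaneously for all $\alpha\in(0,1)$,*

$$
\min\{D,\ N_0-D\}\le\frac{CN}{\alpha(1-\alpha)}\left\{\Delta_\alpha+\sqrt{\frac{d+\log(1/\delta)}{N}}\right\}.
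$$

*Proof.* See Appendix A.4.

If the first trimming deletes more controls than the right-hand side, then at most that many survive. Thresholds are often taken to be percentiles of the fitted scores. With such a choice, good overlap makes $\Delta_\alpha$ small and so works against the analyst.

**Corollary 1.** *In the setting of Theorem 4, let $d$ be fixed and let $e(X)$ be a constant in $(0,1)$. Fix $\theta\in(0,1)$. Set $1-\alpha$ to the empirical $\theta$-quantile of the initial fitted scores of the controls, and keep it fixed during (1). Then $N_0-D=O_P(\sqrt N)$.*

For $\theta=0.99$, the first trimming removes one percent of the controls. The fraction that survives the whole procedure tends to zero.

### 3.4 Truncation

Truncation caps the control weights at $(1-\alpha)/\alpha$. Its tilting function, written in terms of the PS, is

$$
h_\alpha(p)=\min\left\{1,\frac{(1-\alpha)(1-p)}{\alpha p}\right\}.
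$$

The analogue of (1) uses $h_\alpha$ as a case weight. Starting from $\widehat\beta_0$, assumed to exist, let $\widehat\beta_{k+1}$ minimize

$$
-\sum_{i:Z_i=1}\log p_i(\beta)-\sum_{i:Z_i=0}h_\alpha\{p_i(\widehat\beta_k)\}\log\{1-p_i(\beta)\}.
$$

Let $D_k$ be the number of controls with $p_i(\widehat\beta_k)>1-\alpha$, whose weights are capped at step $k$.

**Theorem 5.** *Under the assumptions of Theorem 2, for every $u>\alpha$ there is $C=C(\alpha,u)$ such that, with probability at least $1-\delta$,*

$$
\sup_k D_k\le C\,(n_u+\Lambda).
$$

*Proof.* See Appendix A.5.

The level $\alpha$ is best possible, since a constant PS above $1-\alpha$ leads to capping almost every control at the first step. Repeated re-estimation therefore inflates the critical level by a factor of up to $\exp(1)$ under trimming, and not at all under truncation.

## 4 Application to the Findings of Liu et al.

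The second simulation design of [5] has Gaussian covariates and a linear outcome, so Theorem 1 applies when the PS model is correct. At $\alpha=0.15$, that design has $\tau_{att}=20$ and $\tau_{trim}=15.583$. For $N=1000$, the reported absolute relative bias with respect to $\tau_{trim}$ is 0.57% without re-estimation and 6.30% with it.

Theorem 1 shows that such a discrepancy is present at the population level, and it gives its direction: $15.583<\tau_{refit}<20$. Re-estimation adds bias for the trimmed estimand, but it reduces bias for the ATT.

In the health expenditure data of [5], controls make up $1446/11276\approx0.128$ of the sample. This share is critical at $\alpha\approx0.050$. For the thresholds 0.10 and 0.15 used there, the bound in Theorem 2(a) exceeds the size of the control group. We have not run (1) on these data and do not claim that it collapses.

## 5 Discussion

Trimming only the controls and then refitting is not a self-consistent operation. One refit changes the estimand and breaks the threshold. Enforcing the threshold by repetition is safe for every covariate design above the level $\alpha^*$, and can delete almost all controls below it.

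There are two simple alternatives. The treated participants above the threshold can be left out of the PS refit while remaining in the outcome mean. Selection into the fit then depends on $X$ alone, and under a correct model the population fit stays at $\beta^*$. Alternatively, trimming can be replaced by truncation, to which Theorem 5 applies.

Our results have limits. Theorem 1 concerns population quantities. The design in Theorem 3 has very heavy tails, and we have not determined the critical level for a prescribed covariate law. The boundary case $u=\alpha^*$ of Theorem 2(b) is also left open.

## References

1. Crump RK, Hotz VJ, Imbens GW, Mitnik OA. Dealing with limited overlap in estimation of average treatment effects. *Biometrika* 2009; 96: 187–199.
2. Yang S, Ding P. Asymptotic inference of causal effects with observational studies trimmed by the estimated propensity scores. *Biometrika* 2018; 105: 487–493.
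3. Li F, Thomas LE, Li F. Addressing extreme propensity scores via the overlap weights. *Am J Epidemiol* 2019; 188: 250–257.
4. Stürmer T, Webster-Clark M, Lund JL, et al. Propensity score weighting and trimming strategies for reducing variance and bias of treatment effect estimates: a simulation study. *Am J Epidemiol* 2021; 190: 1659–1670.
5. Liu Y, Li H, Zhou Y, Matsouaka RA. Average treatment effect on the treated, under lack of positivity. arXiv:2309.01334.
6. Liu Y, Wang Y, Gao Y, Poteat T, Matsouaka RA. A tutorial for propensity score weighting methods under violations of the positivity assumption. arXiv:2511.10077.
7. Johansen S, Nielsen B. Asymptotic theory for iterated one-step Huber-skip estimators. *Econometrics* 2013; 1: 53–70.
8. Jiao X. A simple robust procedure in instrumental variables regression. arXiv:2607.26960.
9. Shen Y, Sanghavi S. Learning with bad training data via iterative trimmed loss minimization. arXiv:1810.11874.
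10. Awasthi P, Das A, Kong W, Sen R. Trimmed maximum likelihood estimation for robust learning in generalized linear models. arXiv:2206.04777.
11. Rousseeuw PJ, Van Driessen K. Computing LTS regression for large data sets. *Data Min Knowl Discov* 2006; 12: 29–45.
12. Chardon H, Pathak R, Zhivotovskiy N. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
13. Li KC, Duan N. Regression analysis under link violation. *Ann Stat* 1989; 17: 1009–1052.
14. Rubin DB. Multivariate matching methods that are equal percent bias reducing, I: some examples. *Biometrics* 1976; 32: 109–120.
15. Boucheron S, Lugosi G, Massart P. *Concentration Inequalities*. Oxford University Press, 2013.
16. Prékopa A. On logarithmic concave measures and functions. *Acta Sci Math (Szeged)* 1973; 34: 335–343.
17. Hunter DR, Lange K. A tutorial on MM algorithms. *Am Stat* 2004; 58: 30–37.

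## A Appendix: Technical Proofs

### A.1 Proof of Theorem 1

**Part (a).** First minimize the expected loss over predictors of the form $a+b\eta$. Treated participants and retained controls both have positive density just below $c$, so the loss is coercive and has a minimizer $(a,b)$. Put $\tilde e=\sigma(a+b\eta)$ and

$$
R(\eta)=e(1-\tilde e)-(1-e)\,\tilde e\,\mathbf 1\{\eta\le c\}.
$$

The score equations are $\mathbb E R=\mathbb E(\eta R)=0$. By the linearity condition, $\mathbb E(\tilde XR)=0$. Hence $a+b\eta$ minimizes the strictly convex loss over the full model.

On $(c,\infty)$ we have $R>0$. On $(-\infty,c]$ we have $R=e-\tilde e$, which has the sign of the affine function $J(\eta)=\eta-a-b\eta$. Since $\mathbb ER=0$, $J$ is negative somewhere on $(-\infty,c]$.

Suppose $J(c)\ge0$. Then $J$ is increasing with a root $t\le c$. So $(\eta-t)R\ge0$, strictly on $(c,\infty)$, which contradicts the score equations. Thus $J(c)<0$, that is, $a+bc>c$.

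Suppose $b\le1$. Then $J<0$ on all of $(-\infty,c]$, so $(\eta-c)R\ge0$, giving the same contradiction. Thus $b>1$.

The retained controls with $(c-a)/b<\eta\le c$ now exceed the threshold. The refitted odds are $\tilde w=\exp(a)w_0^b$, which gives the stated $h$. For later use, $J$ has a root $t_0<c$, and $R$ has signs $+,-,+$ on $(-\infty,t_0)$, $(t_0,c)$, $(c,\infty)$.

**Part (b).** For a tilting function $h$, let $\mu_h=\mathbb E(eh\eta)/\mathbb E(eh)$. If $\mathbb E\{Y(0)\mid\eta\}$ has slope $s_0$, then $\tau^h_{watt}-\tau_{att}=s_0(\mu_{att}-\mu_h)$. It therefore suffices to show

$$
\mu_{trim}<\mu_{refit}<\mu_{att}.
$$

The first inequality holds because $w_0^{b-1}$ is strictly increasing in $\eta$.

For the second, write $\mu=\mu_{refit}<c$. We have the identity

$$
e=(1-e)\,\tilde w\,\mathbf 1\{\eta\le c\}+(1+\tilde w)R.
$$

Multiply by $\eta-\mu$ and take expectations. The definition of $\mu$ and the score equations give

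$$
\mathbb E\{(\eta-\mu)e\}=\exp(a)\,\mathbb E\{k(\eta)R\},\qquad k(\eta)=(\eta-\mu)\exp(b\eta).
$$

Let $\phi$ be $k$ minus the affine function that agrees with $k$ at $t_0$ and $c$. The function $k$ is negative below $\mu$ and increasing above $\mu$, so $k(t_0)<k(c)$. The affine function thus has positive slope, and $\phi\to+\infty$ at both ends of the line.

Since $\phi''=k''$ has a single, simple zero, Rolle's theorem allows $\phi$ at most three zeros counted with multiplicity. Their number is even, because $\phi$ has the same sign at both ends. Hence $t_0$ and $c$ are the only zeros and both are simple. So $\phi$ has the same signs as $R$, and

$$
\mathbb E(kR)=\mathbb E(\phi R)>0.
$$

This gives $\mu<\mu_{att}$. ∎

### A.2 Proof of Theorem 2

Write $e_i=e(X_i)$, and let $P^*=\prod_i e_i^{Z_i}(1-e_i)^{1-Z_i}$ be the true likelihood.

**Lemma 1.** *There is a data-dependent $\beta$ such that $\exp\{-L(\beta;S)\}\ge\alpha^{-D}P^*$.*

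*Proof.* Deleting a control with $p_i>1-\alpha$ lowers the loss by more than $\log(1/\alpha)$, and refitting does not raise it. The last fit $\beta$ therefore satisfies

$$
L(\beta;S)+D\log(1/\alpha)\le L(\widehat\beta_0;S_0)\le L(\beta^*;S_0)=-\log P^*.
$$

If $\widehat\beta_0$ does not exist, then $D=0$ and we take $\beta=\beta^*$. ∎

The next lemma is the bound of [12, Lemma 2.2], extended to links that vary with $i$.

**Lemma 2.** *Let $m_i(z,p)\ge0$ be fixed functions, with $m_i(1,\cdot)$ continuous and nondecreasing, and $m_i(0,p)+m_i(1,p)\le K_i$. With probability at least $1-\delta$,*

$$
\sup_\beta\prod_i m_i\{Z_i,p_i(\beta)\}\le P^*\exp(\Lambda)\prod_iK_i.
$$

*Proof.* Let $Q_\beta$ be the law of independent Bernoulli variables with means $F_i(\beta)=m_i\{1,p_i(\beta)\}/K_i$. The product on the left is at most $Q_\beta(Z)\prod_iK_i$, where $Z=(Z_1,\dots,Z_N)$.

With independent uniform variables $U_i$, $Q_\beta$ is the law of $(\mathbf 1\{F_i(\beta)>U_i\})_{i\le N}$. Given the $U_i$, each set $\{\beta:F_i(\beta)>U_i\}$ is an open half-space, empty, or all of $\mathbb R^d$. Such sets produce at most $\sum_{j\le d}\binom Nj$ membership patterns. Moving the supremum inside the expectation over the $U_i$ gives

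$$
\mathbb E\left\{\frac{\sup_\beta Q_\beta(Z)}{P^*}\right\}=\sum_z\sup_\beta Q_\beta(z)\le\sum_{j\le d}\binom Nj\le\{\exp(1)N/d\}^d.
$$

Markov's inequality finishes the proof. ∎

**Part (a).** Take $m_i(1,p)=(1-\alpha^*)p$, $m_i(0,p)=1-(1-\alpha^*)p$ and $K_i=1$. Then $m_i(0,p)\ge\max\{1-p,\alpha^*\}$. Use the first lower bound for retained controls and the second for deleted ones. At the $\beta$ of Lemma 1,

$$
\prod_im_i\ge(1-\alpha^*)^{N_1}(\alpha^*/\alpha)^DP^*.
$$

Lemma 2 gives $D\log(\alpha^*/\alpha)\le-N_1\log(1-\alpha^*)+\Lambda$. By (2),

$$
-\log(1-\alpha^*)=\frac{\alpha^*}{1-\alpha^*}\log(\alpha^*/\alpha),
$$

and the claim follows.

**Part (b).** Since $u>\alpha^*$, we can choose $\alpha'\in(\alpha,1)$ with $H(u)+u\log\alpha'<0$. Put

$$
g_s(v)=(1-v)^{1-s}+v^{1-s}(\alpha')^s.
$$

We have $g_0(u)=1$, and the derivative of $g_s(u)$ at $s=0$ is $H(u)+u\log\alpha'<0$. Fix $s\in(0,1)$ with $g_s(u)\le1$. As $g_s$ is concave and $g_s(0)=1$, it follows that $g_s(v)\le1$ for all $v\ge u$.

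Take

$$
m_i(1,p)=e_i^{1-s}p^s,\qquad m_i(0,p)=(1-e_i)^{1-s}\max\{1-p,\alpha'\}^s.
$$

If $1-p\ge\alpha'$, their sum is at most 1 by Hölder's inequality. Otherwise it is at most $g_s(1-e_i)$. So we may take $K_i=1$ when $e_i\le1-u$, and $K_i=2$ for the other $n_u$ participants. At the $\beta$ of Lemma 1,

$$
\prod_im_i\ge(P^*)^{1-s}\big[(\alpha')^D\exp\{-L(\beta;S)\}\big]^s\ge P^*(\alpha'/\alpha)^{sD}.
$$

Lemma 2 gives $sD\log(\alpha'/\alpha)\le n_u\log2+\Lambda$. ∎

### A.3 Proof of Theorem 3

Put $g=c-\eta_0>0$ and $\epsilon'=\epsilon u/4$. Let $x_-=(1-\epsilon')^{-1/\gamma}$ be the $\epsilon'$-quantile of $X$. Take $b^*$ small enough that $\mathbb E\{1-e(X)\}>u/2$. With probability tending to 1, at most $2\epsilon'N\le\epsilon N_0$ participants lie below $x_-$. To establish collapse, it is therefore enough to show that all surviving controls lie below $x_-$.

Below, $C$ denotes constants depending only on $(\alpha,u)$, and $\gamma\le1/2$. We write $\Gamma(t)=t\exp(-gt/2)$. For $y\ge1$,

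$$
\mathbb Ef(X/y)=\gamma y^{-\gamma}\int_{1/y}^\infty f(t)\,t^{-1-\gamma}\,dt,\qquad\text{so}\qquad \mathbb E\,\Gamma(X/y)\le C\gamma y^{-\gamma}.\tag{A.1}
$$

**Step 1: a condition for further deletion.** Let $S(x)$ be the set of controls with $X_i\le x$, and let $t_i=X_i/x$. Write the linear predictor as $a+(\ell-a)t_i$, so that $\ell$ is its value at $x$. Let $M(a,\ell)$ be the loss for $S(x)$. Define

$$
r_i(a)=Z_i\big[1-\sigma\{a+(c-a)t_i\}\big]-(1-Z_i)\,\sigma\{a+(c-a)t_i\}\,\mathbf 1\{t_i\le1\}.
$$

Then $\partial_aM(a,c)=-\sum_i(1-t_i)r_i(a)$ and $\partial_\ell M(a,c)=-\sum_it_ir_i(a)$.

For a number $\kappa\in(0,g/2)$ fixed in Step 2, call $x$ *unstable* if

$$
\sum_it_ir_i(a)>0\quad\text{whenever }|a-\eta_0|\le\kappa,\tag{A.2}
$$

$$
\sum_i(1-t_i)r_i(\eta_0-\kappa)>0>\sum_i(1-t_i)r_i(\eta_0+\kappa).\tag{A.3}
$$

In that case some $a_x$ satisfies $\partial_aM(a_x,c)=0$ and $\partial_\ell M(a_x,c)<0$. By convexity, $M(a,\ell)\ge M(a_x,c)$ for all $a$ and all $\ell\le c$, while $M(a_x,c)$ is not the minimum. Hence every minimizer has $\ell>c$.

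With probability tending to 1, some treated participant below $x_-$ lies between two controls below $x_-$. This rules out separation, so the fit exists for every $S(x)$ with $x\ge x_-$.

Suppose the current set is $S(x)$, where $x\ge x_-$ is its largest covariate value and is unstable. The next trimming deletes the control at $x$. It leaves a set of the form $S(x')$ if the fitted slope is positive, and leaves no control otherwise.

Consequently, all survivors lie below $x_-$ provided that, for some $x_+$,

- every $x\in[x_-,x_+]$ is unstable, and
- at some stage the retained set is $S(x)$ with $x\le x_+$.

**Step 2: condition (A.2).** For $\rho\in(1,2)$, let $\bar\ell(t)=\eta_0+\kappa+(g+\kappa)t$ and

$$
\psi(t,z)=t\Big(z\big[1-\sigma\{\bar\ell(t)\}\big]-(1-z)\,\sigma\{\bar\ell(t)\}\,\mathbf 1\{t\le\rho\}\Big).
$$

If $x\in[y,\rho y]$ and $|a-\eta_0|\le\kappa$, then $a+(c-a)X_i/x\le\bar\ell(X_i/y)$. It follows that

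$$
\frac xy\sum_it_ir_i(a)\ge\sum_i\psi(X_i/y,Z_i).
$$

So (A.2) holds on all of $[y,\rho y]$ when the last sum is positive.

Put $\bar\psi(t)=(1-u)\psi(t,1)+u\psi(t,0)$. At $\kappa=0$ and $\rho=1$, direct integration gives

$$
\int_0^\infty\bar\psi(t)\frac{dt}t=\frac{-(1-u)\log(1-u)-u\log(u/\alpha)}{g}=\frac{H(u)-u\log(1/\alpha)}g=:I.
$$

The number $I$ is positive precisely because $u<\alpha^*$. Fix $\kappa>0$ and $\rho>1$ for which the integral still exceeds $I/2$.

We have $|\psi|\le C\Gamma$, and $x_-\to\infty$ as $\gamma\to0$. By dominated convergence, for all small $\gamma$,

$$
\int_{1/y}^\infty\bar\psi(t)\,t^{-1-\gamma}dt\ge I/4\qquad\text{for every }y\ge x_-/2.
$$

Since $e(X)\ge1-u$ and $\psi(t,1)\ge\psi(t,0)$, (A.1) gives

$$
\mathbb E\psi(X/y,Z)\ge\gamma y^{-\gamma}I/4,\qquad \mathbb E\psi(X/y,Z)^2\le C\gamma y^{-\gamma}.
$$

Chebyshev's inequality now yields, for $y\ge x_-/2$,

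$$
P\{\text{(A.2) fails somewhere on }[y,\rho y]\}\le\frac{C}{N\gamma y^{-\gamma}}.\tag{A.4}
$$

**Step 3: condition (A.3).** For $a=\eta_0\pm\kappa$, checking $t_i\le1$ and $t_i>1$ separately gives

$$
\big|(1-t_i)r_i(a)-\{Z_i-\sigma(a)\}\mathbf 1\{X_i\le x\}\big|\le C\,\Gamma(X_i/x).
$$

If $b^*x\le2g$, then $0\le e(X)-(1-u)\le C\,\Gamma(X/x)$ on $\{X\le x\}$.

The Glivenko–Cantelli theorem applies to $\mathbf 1\{X\le x\}$ and $Z\mathbf 1\{X\le x\}$. It also applies to $\Gamma(X/x)$, because $\Gamma$ has bounded variation. Together with (A.1), this gives

$$
\Big|\frac1N\sum_i(1-t_i)r_i(a)-\{\sigma(\eta_0)-\sigma(a)\}P(X\le x)\Big|\le C\gamma+o_P(1),
$$

uniformly over $x\ge x_-$ with $b^*x\le2g$. There $P(X\le x)\ge\epsilon'$. So for small $\gamma$, (A.3) holds for all these $x$ with probability tending to 1. Fix $\gamma$ small enough for Steps 2 and 3.

**Step 4: part (a).** For a constant $K$, let $x_+=(N/K)^{1/\gamma}$. Let $E_N$ be the event that no control has $X_i>x_+$. Then

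$$
P(E_N)=(1-uK/N)^N\to\exp(-uK),
$$

and $S_0=S(x_+)$ on $E_N$.

Cover $[x_-,x_+]$ by the intervals $[y_j,\rho y_j]$, where $y_j=x_+\rho^{-j}$, $j\ge1$, and $y_j\ge x_-/2$. Given $E_N$, the pairs $(X_i,Z_i)$ are still i.i.d. The variable $\psi(X/y_j,Z)$ vanishes on $\{Z=0,X>x_+\}$, so conditioning only divides its first two moments by $1-uK/N$. Hence (A.4) remains valid given $E_N$.

The conditional probability that (A.2) fails somewhere on $[x_-,x_+]$ is thus at most

$$
\sum_{j\ge1}\frac{C}{\gamma K\rho^{j\gamma}}=\frac{C}{\gamma K(\rho^\gamma-1)}.
$$

This is at most $1/2$ for large $K$. All the other required events have probability tending to 1. By Step 1, the probability of $\epsilon$-collapse has lower limit at least $\exp(-uK)/2$.

**Step 5: part (b).** Let $x_+=2g/b^*$, with $b^*$ small enough that $x_+>x_-$. Finitely many intervals $[y,\rho y]$ cover $[x_-,x_+]$. By (A.4) and Step 3, every point of $[x_-,x_+]$ is unstable with probability tending to 1.

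Because $\mathbb E\{(1-Z)X\}<\infty$, the expected loss is finite on the open set of coefficients with positive slope. It is uniquely minimized there at $(\eta_0,b^*)$. By the law of large numbers and convexity, $\widehat\beta_0$ is consistent.

The first trimming therefore leaves $S(x)$ with $x=g/b^*+o_P(1)$, which is below $x_+$ with probability tending to 1. It deletes at most $N\{(b^*/g)^\gamma+o_P(1)\}$ controls, which is below $\epsilon N_0$ for small $b^*$. Step 1 completes the proof. ∎

### A.4 Proofs of Theorem 4 and Corollary 1

Let $r$ be the largest absolute difference between empirical and true probabilities over the events $\{Z=z,X\in B\}$. Here $B$ ranges over open and closed half-spaces and the whole space. This class has VC dimension $O(d)$. The uniform deviation inequality for VC classes [15] gives

$$
r\le C\sqrt{\{d+\log(1/\delta)\}/N}
$$

with probability at least $1-\delta$. The rest of the argument is deterministic and holds for every $\alpha$. Put $\bar\alpha=1-\alpha$ and $\xi=\Delta_\alpha+3r$.

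**Case 1: the last minimum is not attained.** The convex loss then has a direction of recession. That is, some $\beta\ne0$ has $\tilde X_i'\beta\ge0$ for all treated participants and $\tilde X_i'\beta\le0$ on $S$. With $B=\{x:\tilde x'\beta<0\}$,

$$
\bar\alpha P(X\in B)-\Delta_\alpha\le P(Z=1,X\in B)\le r.
$$

Since $\{\tilde x'\beta=0\}$ has probability zero, $|S|/N\le P(X\in B)+2r\le C\xi/\bar\alpha$.

**Case 2: the procedure stops at a fit.** Write $\ell(x)$ for the final linear predictor and $p=\sigma(\ell)$. Expectations below treat these functions as fixed. Define

$$
f=Z(1-p)-(1-Z)\,p\,\mathbf 1\{\ell\le c\},\qquad T=\frac1N\sum_{\text{deleted }i}p_i\,\mathbf 1\{\ell(X_i)\le c\}.
$$

Every retained control has $\ell\le c$. The score equation for the intercept therefore says that the sample mean of $f$ equals $-T$.

We can write

$$
1-p=\int_0^1\mathbf 1\{p\le t\}\,dt,\qquad p\,\mathbf 1\{p\le\bar\alpha\}=\int_0^{\bar\alpha}\big(\mathbf 1\{p>t\}-\mathbf 1\{p>\bar\alpha\}\big)\,dt.
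$$

These representations give $\mathbb Ef\le-T+3r$. On the other hand,

$$
\mathbb Ef=\mathbb E\big[(e-p)\mathbf 1\{\ell\le c\}+e(1-p)\mathbf 1\{\ell>c\}\big]\ge\mathbb E\varphi-\Delta_\alpha,
$$

where $\varphi=(\bar\alpha-p)\mathbf 1\{\ell\le c\}+\bar\alpha(1-p)\mathbf 1\{\ell>c\}\ge0$. Hence

$$
\mathbb E\varphi+T\le\xi.\tag{A.5}
$$

Let

$$
q=P(\ell>c),\qquad A=P(\ell\le c-\log2),\qquad A'=P(c<\ell\le c+\log2).
$$

On the events defining $A$ and $A'$ we have $\varphi\ge\alpha\bar\alpha/2$. So (A.5) gives $A+A'\le2\xi/(\alpha\bar\alpha)$.

An affine function of a log-concave random vector has a log-concave survival function [16]. Evaluating it at $c$ and $c\pm\log2$ gives

$$
q^2\ge(1-A)(q-A')\ge q-A-A'.
$$

Thus $q(1-q)\le A+A'$, and $\min\{q,1-q\}\le4\xi/(\alpha\bar\alpha)$.

Retained controls have $\ell\le c$, so

$$
(N_0-D)/N\le1-q+2r.
$$

A deleted control has $\ell>c$, or $\ell\le c-\log2$, or else contributes at least $\bar\alpha/(2N)$ to $T$. So

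$$
D/N\le q+A+4r+2T/\bar\alpha.
$$

One of these two bounds is at most $C\xi/(\alpha\bar\alpha)$. ∎

**Proof of Corollary 1.** The model is correct with zero slopes, and $\widehat\beta_0-\beta^*=O_P(N^{-1/2})$. Fixed empirical quantiles of $\|\tilde X_i\|$ are $O_P(1)$. Hence $1-\alpha=e+O_P(N^{-1/2})$ and $\Delta_\alpha=O_P(N^{-1/2})$. Theorem 4, which holds simultaneously in $\alpha$, gives $\min\{D,N_0-D\}=O_P(\sqrt N)$.

The fitted slope vector is almost surely nonzero, since the two group means of $X$ differ. The $X_i$ are in general position, so at most $d-1$ fitted scores can tie. The first trimming therefore deletes $(1-\theta)N_0-O(1)$ controls. With probability tending to 1, the minimum must then be $N_0-D$. ∎

### A.5 Proof of Theorem 5

Let $\Psi(p)=\int_0^ph_\alpha(t)(1-t)^{-1}dt$. Then $\Psi(p)=-\log(1-p)$ for $p\le1-\alpha$, and

$$
\Psi(p)=\log\frac1\alpha+\frac{1-\alpha}\alpha\log\frac p{1-\alpha}\qquad\text{for }p>1-\alpha.
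$$

As a function of $-\log(1-p)$, $\Psi$ has the nonincreasing derivative $h_\alpha(p)$, so it is concave. Each refit is therefore a majorization–minimization step [17] for

$$
\mathcal E(\beta)=-\sum_{i:Z_i=1}\log p_i(\beta)+\sum_{i:Z_i=0}\Psi\{p_i(\beta)\}.
$$

Since $\Psi(p)\le-\log(1-p)$, we get

$$
\mathcal E(\widehat\beta_k)\le\mathcal E(\widehat\beta_0)\le L(\widehat\beta_0;S_0)\le-\log P^*\qquad\text{for every }k.
$$

For $(v,p)\in[u,1]\times[1-\alpha,1]$, put

$$
f_s(v,p)=(1-v)^{1-s}p^s+v^{1-s}\exp\{-s\Psi(p)\}.
$$

Then $f_0=1$, and the derivative in $s$ at 0 is

$$
-\mathrm{KL}(v\,\|\,\alpha)+\Big(1-\frac v\alpha\Big)\log\frac p{1-\alpha}\le-\mathrm{KL}(u\,\|\,\alpha)<0,
$$

where KL is the Kullback–Leibler divergence between Bernoulli laws. The second derivative is bounded uniformly in $(v,p)$ for $s\le1/2$. So there are $s,\zeta\in(0,1)$, depending only on $(\alpha,u)$, with $f_s\le1-\zeta$ throughout.

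Apply Lemma 2 with

$$
m_i(1,p)=e_i^{1-s}p^s,\qquad m_i(0,p)=(1-e_i)^{1-s}\exp\{-s\Psi(p)\}\,(1+\zeta)^{\mathbf 1\{p>1-\alpha\}}.
$$

When $e_i\le1-u$, their sum is at most 1. This follows from Hölder's inequality for $p\le1-\alpha$, and from $f_s\le1-\zeta$ for $p>1-\alpha$. For the other $n_u$ participants the sum is at most 3. At $\widehat\beta_k$,

$$
\prod_im_i=(P^*)^{1-s}\exp\{-s\mathcal E(\widehat\beta_k)\}(1+\zeta)^{D_k}\ge P^*(1+\zeta)^{D_k}.
$$

Hence, with probability at least $1-\delta$, we have $D_k\log(1+\zeta)\le n_u\log3+\Lambda$ for all $k$. ∎
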